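# A Small Armijo Constant Can Make Gradient Descent Provably Slower

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with Armijo line-search (`GD-LS`) can be exponentially faster than gradient descent with a $1/L$ step-size (`GD(1/L)`), provided that the search may return very large steps. The convex analyses behind this speed-up take the Armijo constant $c$ to be at least $1/2$, whereas the textbook choice is $c=10^{-4}$. We show that this restriction is necessary, and that below $1/2$ the constant determines the *exponent* of the convergence rate. On $L$-smooth convex functions, started at distance $R$ from a minimizer, `GD-LS` converges at an $O(LR^2\,T^{-1/\chi(c)})$ rate for an explicit function $\chi$. This function equals $1$ for $c\ge 1/2$, exceeds $1$ for $c<1/2$, and is $\Theta(1/c)$ as $c\to0$. We prove that the exponent is exact for $1/10\le c<1/2$, and exact within a factor of $1.07$ as $c\to0$. The worst-case rate is about $T^{-0.29}$ for $c=0.1$, and is slower than $T^{-1/3465}$ for $c=10^{-4}$. Finally, for logistic regression on separable data, we prove that lowering $c$ below $1/2$ can increase the number of iterations from polylogarithmic to polynomial in $1/\epsilon$.

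## 1 Introduction

Armijo line-search (Armijo, 1966) accepts a step-size if the function decreases by at least a fraction $c$ of the amount predicted by its linearization. Vaswani & Babanezhad (2025) proved that when the initial trial step-size $\eta_{\max}$ is large, gradient descent with this rule (`GD-LS`) adapts to non-uniform smoothness. For example, it solves separable logistic regression in $\mathrm{polylog}(1/\epsilon)$ iterations, whereas gradient descent with a $1/L$ step-size (`GD(1/L)`) needs $\Omega(1/\epsilon)$.

Their proofs for convex losses use $c\ge1/2$, which prevents the iterates from moving away from the solution. The classical $O(LR^2/T)$ guarantee for backtracking also uses $c=1/2$ (Beck & Teboulle, 2009). The recommended values are smaller: $10^{-4}$ in Nocedal & Wright (2006), and $0.01$ to $0.3$ in Boyd & Vandenberghe (2004). Since a smaller $c$ only makes the test easier to pass, one might expect it to affect nothing more than constant factors. We ask whether this is true: *how does the rate of `GD-LS` depend on $c$?* We make the following contributions.

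**Contribution 1.** In Sec. 2, we define an exponent $\chi(c)$ through a two-variable optimization problem. In Sec. 3, we use it to bound how far Armijo steps can carry the iterates on any differentiable convex function. While the sub-optimality falls by a factor $F$, the squared distance to the solution grows by a factor $O(F^{\chi(c)-1})$. This gives rates for every $c\in(0,1)$, under uniform or non-uniform smoothness, that do not degrade with $\eta_{\max}$.

The guarantees we know of for $c<1/2$ are of two kinds. The first replaces the initial distance $R$ by the radius of the initial sub-level set, as in the analyses of exact minimization in Beck & Tetruashvili (2013) and Fox et al. (2025). This radius can be arbitrarily larger than $R$, and is infinite for separable logistic regression. The second uses the quasi-Fejér property of bounded step-sizes (Burachik et al., 1995; Kiwiel & Murty, 1996). It yields an $O((1+L\eta_{\max})LR^2/T)$ bound, which is vacuous until $T\approx L\eta_{\max}$.

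**Contribution 2.** In Sec. 4, we prove a lower bound on smooth convex functions in $O(\ln T)$ dimensions. For every $c<1/2$, the worst-case rate of `GD-LS` is polynomially slower than that of `GD(1/L)`. For $c\ge1/10$, the lower bound matches the exponent $\chi(c)$. Earlier negative results for line-search on convex functions concern non-convergence of the iterates under exact line-search (Bolte & Pauwels, 2022), or non-smooth objectives (Asl & Overton, 2020).

**Contribution 3.** In Sec. 5, we show that the same threshold appears for logistic regression on separable data. For every $c<1/2$, we construct instances on which `GD-LS` needs $\epsilon^{-\Omega(1)}$ iterations, although any constant in $[1/2,1)$ gives $\mathrm{polylog}(1/\epsilon)$ iterations. For $c\le1/10$, `GD-LS` is slower than `GD(1/L)` on these instances.

## 2 Problem Formulation

We minimize $f:\mathbb R^d\to\mathbb R$ and write $f^*:=\inf f$. Norms are Euclidean, and $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. We make the following assumption throughout.

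**Assumption 1.** $f$ is convex, differentiable and non-negative.

We consider the update $\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t)$, where $\eta_t>0$ satisfies the Armijo condition
$$f(\theta_{t+1})\le f(\theta_t)-c\,\eta_t\|\nabla f(\theta_t)\|^2. \tag{1}$$
With backtracking factor $\beta\in(0,1)$, `GD-LS` takes the largest such step-size in $\{\eta_{\max}\beta^i:i\ge0\}$. With *exact backtracking*, denoted by $\beta=1$, it takes the largest one in $(0,\eta_{\max}]$, and we allow $\eta_{\max}=\infty$. The latter is the version analyzed by Vaswani & Babanezhad (2025). The next lemma identifies the step that is returned.

**Lemma 1.** If $\nabla f(\theta_t)\ne0$, exactly one positive step-size satisfies Eq. (1) with equality. A positive step-size satisfies Eq. (1) if and only if it is at most this one.

To turn our bounds into iteration counts, we need a lower bound on the step-sizes.

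**Assumption 2.** There are $\lambda_0,\lambda_1\ge0$ such that $\eta_t\ge1/(\lambda_0+\lambda_1f(\theta_t))$ for all $t$.

For $L$-smooth functions, this follows from the standard bound $\eta_t\ge\min\{\eta_{\max},2\beta(1-c)/L\}$. For $\beta=1$ and $\eta_{\max}=\infty$, Vaswani & Babanezhad (2025, Lemma 1) prove it for their class of non-uniform smooth functions. In particular, for logistic regression with features of norm at most $1$, it holds with $\lambda_0=0$ and $\lambda_1=216/(1-c)$.

**The exponent.** For $p,q\in(0,1)$, define
$$\kappa:=\frac{1-c}{c},\qquad \Phi(p,q):=\frac qp\cdot\frac{1-pq}{(1-p)(1-q)}.$$
We call $(p,q)$ *admissible* if $\Phi(p,q)\le\kappa$. We call it *realizable* if $\Phi(p,q)<\kappa$ and $\sqrt p+\sqrt{pq}\le1$. Let
$$\chi(c):=\sup_{\text{admissible}}\frac{\ln p}{\ln q},\qquad \underline\chi(c):=\sup_{\text{realizable}}\frac{\ln p}{\ln q}.$$
A pair describes a trajectory on which each iteration multiplies the step-size by $1/p$ and the sub-optimality by $q$. Our upper bounds involve $\chi$, and our lower bounds involve $\underline\chi$.

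**Proposition 1.**

(a) If $c\ge1/2$, then $\chi(c)=1$.

(b) If $c<1/2$, then $\underline\chi(c)>1$ and $\frac{\ln2}{2}\kappa\le\underline\chi(c)\le\chi(c)\le1+\frac\kappa e$.

(c) If $1/10\le c<1/2$, then $\underline\chi(c)=\chi(c)$.

In the next section, we show how this exponent arises from the Armijo condition.

## 3 GD with an Arbitrary Armijo Constant

For a comparator $u$, let $\delta_t:=f(\theta_t)-f(u)$ and $R:=\|\theta_0-u\|$. We write $\chi=\chi(c)$ and $K:=(e\chi/\min\{c,1/2\})^2$. The following theorem, proved in App. B, needs neither smoothness nor a particular search procedure.

**Theorem 1.** For any step-sizes satisfying Eq. (1), any $u$, and any $T$ with $\delta_T>0$,
$$\|\theta_T-u\|^2+\delta_T\sum_{t<T}\eta_t\;\le\;K R^2\left(\frac{\delta_0}{\delta_T}\right)^{\chi-1}.$$

*Proof sketch.* We apply the usual distance recursion to two comparators: $u$, and the next iterate $\theta_{t+1}$. Comparing with later iterates is the idea behind self-contracted curves (Daniilidis et al., 2010). Here, it bounds $\eta_t$ in terms of the earlier trajectory. It follows that a suitable potential grows in one step by a factor of at most
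$$\max\left\{1,\ \kappa\,\frac{(1-p_t)(1-q_t)}{1-p_tq_t}\right\},$$
where $q_t=\delta_{t+1}/\delta_t$ and $1/p_t$ is the growth factor of the accumulated step-size. The second expression is log-concave in $(\ln p_t,\ln q_t)$. By Jensen's inequality, geometric trajectories are the worst ones, and this leads to $\chi$. ∎

**Corollary 1.** (a) Under Assumption 2, for any $u$ and $\epsilon\in(0,\delta_0)$, we have $\delta_T\le\epsilon$ whenever
$$T>\frac{KR^2}{c}\left(\frac{\delta_0}{\epsilon}\right)^{\chi-1}\left[\frac{\lambda_0+\lambda_1f(u)}{\epsilon}+\lambda_1\ln\frac{\delta_0}{\epsilon}\right].$$
(b) Suppose $f$ is $L$-smooth with a minimizer within distance $R$ of $\theta_0$. If $c\le1/2$ and $\eta_{\max}\ge1/L$, then `GD-LS` satisfies
$$f(\theta_T)-f^*\le LR^2\left(\frac{K}{\beta T}\right)^{1/\chi}.$$

To interpret part (a), first take $c\ge1/2$, so that $\chi=1$. If $\lambda_0=0$ and $f(u)\le\epsilon$, we recover an $O(R^2\ln(\delta_0/\epsilon))$ bound, the type of fast rate found by Vaswani & Babanezhad (2025). For $c<1/2$, the bound is multiplied by $(\delta_0/\epsilon)^{\chi-1}$, which accounts for the distance the iterates may travel away from $u$. The next two sections show that a polynomial loss does occur.

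## 4 `GD-LS` for Smooth Convex Losses

We prove the following lower bound in App. C.

**Theorem 2.** Let $c<1/2$ and let $(p,q)$ be realizable. There is a constant $a=a(c,p,q)>0$ such that the following holds. Suppose that $\beta=1$, or that $p$ is an integer power of $\beta$. For all $L,R>0$, $T\ge2$ and $\eta_{\max}\ge T/(aL)$, there are an $L$-smooth convex function in $O(\ln T)$ dimensions and an initialization within distance $R$ of a minimizer, for which `GD-LS` satisfies
$$f(\theta_T)-f^*\ge a\,LR^2\,T^{-\ln q/\ln p}.$$

*Proof sketch.* We specify the trajectory through its Gram matrix, as in performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). **Phase 1** consists of $k$ long steps, chosen to make the proof of Theorem 1 nearly tight. They reduce the sub-optimality to $q^k$ and increase the squared distance to the minimizer to order $(q/p)^k$. In **Phase 2**, the iterates zigzag along a narrow valley with step-sizes of order $1/L$. Halving the sub-optimality then takes $\Omega(p^{-k})$ iterations. ∎

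Let $\mathcal E_c(T)$ be the supremum of $(f(\theta_T)-f^*)/(LR^2)$ for `GD-LS` with $\beta=1$ and $\eta_{\max}=\infty$. The supremum is over all dimensions, all $L$-smooth convex functions, and all initializations within distance $R$ of a minimizer. Corollary 1(b), Theorem 2 and Proposition 1 together give our main result.

**Corollary 2.** For every $c<1/2$,
$$T^{-1/\underline\chi(c)-o(1)}\le\mathcal E_c(T)\le(K/T)^{1/\chi(c)}.$$
In particular, $\mathcal E_c(T)=T^{-1/\chi(c)+o(1)}$ for $1/10\le c<1/2$.

The table gives the resulting exponent of $LR^2/\epsilon$ in the iteration complexity. For `GD(1/L)`, this exponent is $1$. The first three entries are numerical values of $\chi$, and the intervals come from Proposition 1(b).

| $c$ | $0.4$ | $0.25$ | $0.1$ | $10^{-2}$ | $10^{-4}$ |
|---|---|---|---|---|---|
| Exponent | $1.11$ | $1.51$ | $3.46$ | $[34,38]$ | $[3465,3680]$ |

**Practical line-searches.** The slowdown does not rely on an idealized search. With a finite $\eta_{\max}$, Theorem 2 applies up to $T=aL\eta_{\max}$, which up to constants is the range where the quasi-Fejér bound is vacuous. The proof of Proposition 1(b) shows that every sufficiently small $p$ belongs to a realizable pair with $\ln p/\ln q>1$, so every backtracking factor is affected. It obtains the exponent $\frac{\ln2}{2}\kappa$ with $p=1/4$, which covers $\beta=1/2$. Finally, consecutive gradients in our construction have negative inner products, so every step also satisfies the weak Wolfe curvature condition.

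Next, we turn to the problem on which `GD-LS` is known to be exponentially faster than `GD(1/L)`.

## 5 `GD-LS` for Logistic Regression

Consider $f(\theta)=\frac1n\sum_{i=1}^n\ln(1+\exp(-y_i\langle x_i,\theta\rangle))$, with $\|x_i\|\le1$ and data that is linearly separable with margin $\gamma$. This loss is a sum over data points, so we can no longer prescribe its values and gradients freely. In App. D, we give a separate construction in which each long step corrects one point and misclassifies a rarer point by a larger amount.

**Theorem 3.** Fix $c<1/2$ and $\rho>1$ such that $q:=1-c(1+\rho^2)>0$ and $q/\rho$ is rational. Let $\epsilon$ be sufficiently small and $\Lambda:=\ln(1/\epsilon)$. There are a separable dataset and an initialization with
$$n=\mathrm{poly}(1/\epsilon),\qquad d=O(\Lambda),\qquad\gamma=\Omega(\Lambda^{-1/2}),\qquad\|\theta_0\|=O(\Lambda^{5/2}),$$
on which `GD-LS` with $\beta=1$ and $\eta_{\max}=\infty$ needs $\Omega\big(\epsilon^{-\ln\rho/\ln(1/q)}\big)$ iterations to reach $f(\theta_T)\le\epsilon$. The same holds whenever $\eta_{\max}$ exceeds a fixed polynomial in $1/\epsilon$.

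The permitted values of $\rho$ are dense in $(1,\sqrt\kappa)$, so the theorem applies to every $c<1/2$. On these instances, scaling the maximum-margin direction gives a comparator with $f(u)\le\epsilon/2$ and $\|\theta_0-u\|^2=O(\Lambda^5)$. By Corollary 1(a), `GD-LS` with any fixed constant in $[1/2,1)$ needs only $O(\Lambda^6)$ iterations. Hence Theorem 2 and Corollary 2 of Vaswani & Babanezhad (2025) cannot be extended to any $c<1/2$.

We can also compare with `GD(1/L)`. Its standard guarantee $f(\theta_T)\le f(u)+L\|\theta_0-u\|^2/(2T)$ gives $O(\Lambda^5/\epsilon)$ iterations on the same instances. For $c\le1/10$, taking $\rho$ close to $1.7$ gives $\rho q>1$, so `GD-LS` is polynomially slower. For $c=10^{-4}$, taking $\rho$ close to $2$ gives an exponent above $1380$.

The dataset in Theorem 3 depends on $\epsilon$. The theorem therefore rules out fast rates that are uniform in $n$. It is consistent with linear convergence after an $n$-dependent burn-in, of the kind that Vaswani et al. (2026, Theorem 2) prove for normalized steepest descent.

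## 6 Conclusion

When large steps are allowed, the Armijo constant determines the worst-case rate of gradient descent on convex functions. The threshold $c=1/2$ is sharp both for the $O(LR^2/T)$ rate on smooth functions and for the polylogarithmic complexity of separable logistic regression. From a worst-case perspective, a large $\eta_{\max}$ should be paired with $c\ge1/2$.

Two questions remain open. For $c<1/10$, we have only bracketed the exponent, with bounds whose ratio tends to $2/(e\ln2)<1.07$ as $c\to0$. For logistic regression, our construction uses a non-zero initialization, and we have not determined the complexity from $\theta_0=0$.

---

# Supplementary Material

**Organization of the Appendix.** Apps. A, B, C and D contain the proofs for Secs. 2, 3, 4 and 5, respectively.

## A Proofs for Sec. 2

**Proof of Lemma 1.** Let $g=\nabla f(\theta_t)$ and $\varphi(\eta):=f(\theta_t-\eta g)-f(\theta_t)+c\eta\|g\|^2$. This function is convex, with $\varphi(0)=0$ and $\varphi'(0)<0$. It tends to infinity because $f\ge0$. Hence it has exactly one positive zero, is negative before that zero, and is positive after it. ∎

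In Apps. A and B, we write $p=e^{-x}$ and $q=e^{-y}$, and define
$$S(x,y):=\frac{1-pq}{(1-p)(1-q)}=\frac1{1-q}+\frac p{1-p}=\frac12\left(\coth\frac x2+\coth\frac y2\right).$$
Thus $\Phi=e^{x-y}S$ and $\ln p/\ln q=x/y$. Since $S=1+\sum_{j\ge1}(e^{-jx}+e^{-jy})$, the function $\ln S$ is convex and is decreasing in each variable.

**Proof of Proposition 1.** For any $\kappa'\in(0,\kappa)$, the pair $(p,\kappa'p)$ is realizable for all sufficiently small $p$. Its ratio $x/y$ tends to $1$ as $p\to0$, and exceeds $1$ if $\kappa'>1$. Hence $\chi\ge1$ for all $c$, and $\underline\chi>1$ for $c<1/2$.

(a) Suppose $\kappa\le1$. Since $S>1$, admissibility forces $x<y$, so $\chi\le1$.

(b) Since $S\ge1/(1-q)\ge1/y$, every admissible pair satisfies $x-y\le\ln(\kappa y)\le\kappa y/e$. This gives the upper bound.

For the lower bound, take $p=1/4$ and $y=4/\kappa$. Then $\sqrt p+\sqrt{pq}\le1$. Using $\sqrt q\,(4-q)\le3$,
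$$\Phi=\frac{4q(4-q)}{3(1-q)}\le\frac{4\sqrt q}{1-q}=\frac{2}{\sinh(y/2)}<\frac4y=\kappa.$$
The pair is realizable, and $x/y=\frac{\ln2}{2}\kappa$.

(c) Here $\kappa\le9$. Every admissible pair has $x<4y$, since otherwise $\Phi\ge1/(q^3(1-q))\ge256/27>9$. We will move such a pair along the ray $\{(sx,sy):s\ge1\}$, which preserves $x/y$.

Consider any point with $x<4y$ at which $\sqrt p+\sqrt{pq}>1$. Then $e^{-x/2}+e^{-5x/8}>1$, which implies $x<1.24$. Let
$$\phi(z):=z\coth\frac z2=2+\sum_{j\ge1}\frac{4z^2}{z^2+4\pi^2j^2}.$$
Differentiating term by term gives $\phi'(z)\le\sum_{j\ge1}2z/(\pi^2j^2)=z/3$. Also, $2S\ge2/x+2/y$. Therefore,
$$(x\partial_x+y\partial_y)\ln\Phi=x-y-1+\frac{\phi'(x)+\phi'(y)}{2S}\le x-y-1+\frac{xy}6\le\frac{3x}4+\frac{x^2}{24}-1<0.$$
The second inequality uses $y>x/4$ and $x<6$, and the last uses $x<1.24$.

Thus $\Phi$ decreases along the ray until $\sqrt p+\sqrt{pq}\le1$ holds. A subsequent, arbitrarily small increase of $y$ preserves this condition and makes $\Phi<\kappa$. Every admissible ratio is therefore a limit of realizable ratios. ∎

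## B Proofs for Sec. 3

**Proof of Theorem 1.** If Eq. (1) holds for some $c>1/2$, it also holds for $c=1/2$. Hence we may assume $c\le1/2$, so that $\kappa\ge1$.

Translate so that $u=0$. Let $g_t:=\nabla f(\theta_t)$ and $\Delta_t:=\delta_t-\delta_{t+1}$. For $t<T$, we have $\delta_t\ge\delta_T>0$, so $g_t\ne0$ and $\Delta_t>0$. Also, $R>0$.

**Step 1: A one-step bound.** For $t<T$, Eq. (1) and convexity give
$$c\eta_t\|g_t\|^2\le\Delta_t\le\delta_t\le\langle g_t,\theta_t\rangle.$$
We can write $\theta_{t+1}=(I-\omega\,g_tg_t^\top/\|g_t\|^2)\,\theta_t$ with $\omega:=\eta_t\|g_t\|^2/\langle g_t,\theta_t\rangle\in(0,1/c]$. This matrix has norm at most $\max\{1,|1-\omega|\}\le\kappa$, so
$$\|\theta_{t+1}\|\le\kappa\|\theta_t\|. \tag{2}$$

**Step 2: Two comparators.** Define $B_0:=(\chi R/c)^2/\delta_0$ and
$$B_t:=B_0+\sum_{s<t}\eta_s,\qquad A_t:=\sum_{s<t}\eta_s\left(\frac{\Delta_s}c-2\delta_s\right),\qquad\Psi_t:=R^2+A_t+B_t\delta_t.$$
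Let $v$ be any point with $\delta(v):=f(v)-f(u)\ge0$. Convexity and Eq. (1) imply
$$\|\theta_{s+1}-v\|^2\le\|\theta_s-v\|^2-2\eta_s(\delta_s-\delta(v))+\eta_s\Delta_s/c.$$
Summing over $s<t$ and expanding the squares,
$$\|\theta_t\|^2-2\langle\theta_t,v\rangle\le R^2+A_t+2B_t\delta(v)+2R\|v\|. \tag{3}$$
The choice $v=0$ shows that, for $t\le T$,
$$\|\theta_t\|^2+B_t\delta_t\le\Psi_t. \tag{4}$$
For $t<T$, we average Eq. (3) at $v=0$ and at $v=\theta_{t+1}$:
$$\eta_t\delta_t\le\eta_t\langle g_t,\theta_t\rangle=\|\theta_t\|^2-\langle\theta_t,\theta_{t+1}\rangle\le\Psi_t-B_t\Delta_t+R\|\theta_{t+1}\|.$$
Together with Eqs. (2) and (4), this gives
$$C_t:=\eta_t\delta_t+B_t\Delta_t\le\Psi_t+\kappa R\sqrt{\Psi_t}. \tag{5}$$

**Step 3: Growth of the potential.** Let $x_t:=\ln(B_{t+1}/B_t)$, $y_t:=\ln(\delta_t/\delta_{t+1})$ and $S_t:=S(x_t,y_t)$. From the definitions,
$$S_t=\frac{\delta_t}{\Delta_t}+\frac{B_t}{\eta_t}=\frac{C_t}{\eta_t\Delta_t},\qquad\Psi_{t+1}-\Psi_t=\kappa\eta_t\Delta_t-C_t=\left(\frac\kappa{S_t}-1\right)C_t.$$
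Define $W_t:=(\sqrt{\Psi_t}+\kappa R)^2$, which is an increasing concave function of $\Psi_t$. If $S_t\ge\kappa$, then $W_{t+1}\le W_t$. If $S_t<\kappa$, concavity and Eq. (5) give
$$W_{t+1}\le W_t+\left(1+\frac{\kappa R}{\sqrt{\Psi_t}}\right)\left(\frac\kappa{S_t}-1\right)\left(\Psi_t+\kappa R\sqrt{\Psi_t}\right)=\frac\kappa{S_t}W_t. \tag{6}$$

**Step 4: Averaging.** Let $w_t:=\ln(W_t/(B_0\delta_0))$ and $Y:=\ln(\delta_0/\delta_T)$. Since
$$\sqrt{W_0}\le\sqrt{B_0\delta_0}+(1+\kappa)R=\sqrt{B_0\delta_0}\,(1+1/\chi),$$
we have $0<w_0\le2/\chi$. We claim that $w_T\le2+(\chi-1)Y$.

Let $m$ be the number of indices $t<T$ with $S_t<\kappa$. If $m=0$, then $w_T\le w_0$ and the claim holds. Otherwise, define
$$x:=\frac{w_T+Y}m,\qquad y:=\frac{w_0+Y}m.$$
By Eq. (4), $\sum_{t<T}x_t=\ln(B_T/B_0)\le mx$. Moreover, $\sum_{t<T}y_t=Y\le my$. All $x_t$ and $y_t$ are positive, so their averages over the $m$ indices are at most $x$ and $y$. Eq. (6), Jensen's inequality and the monotonicity of $S$ now give
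$$x-y=\frac{w_T-w_0}m\le\ln\kappa-\frac1m\sum_{t:\,S_t<\kappa}\ln S(x_t,y_t)\le\ln\kappa-\ln S(x,y).$$
This says that $(e^{-x},e^{-y})$ is admissible. Hence $x\le\chi y$, that is, $w_T\le\chi w_0+(\chi-1)Y$. This proves the claim.

Consequently, $W_T\le e^2B_0\delta_0(\delta_0/\delta_T)^{\chi-1}$, where $e^2B_0\delta_0=KR^2$. The theorem follows from Eq. (4) and $\Psi_T\le W_T$. ∎

**Proof of Corollary 1.** (a) Suppose $\delta_T>\epsilon$, and let $D^2:=KR^2(\delta_0/\epsilon)^{\chi-1}$. By Theorem 1, $\|\theta_t-u\|\le D$ for all $t\le T$. Convexity gives $\|g_t\|\ge\delta_t/D$. Combining this with Eq. (1) and Assumption 2,
$$\frac c{D^2}\le(\lambda_0+\lambda_1f(u))\frac{\Delta_t}{\delta_t^2}+\lambda_1\frac{\Delta_t}{\delta_t}\le(\lambda_0+\lambda_1f(u))\left(\frac1{\delta_{t+1}}-\frac1{\delta_t}\right)+\lambda_1\ln\frac{\delta_t}{\delta_{t+1}}.$$
Summing over $t<T$ shows that $T$ is at most the stated threshold.

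(b) Take $u$ to be the minimizer, and suppose $\delta_T>0$. We have $\delta_0\le LR^2$ and $\eta_t\ge\beta/L$. Theorem 1 then gives $\beta T\,\delta_T^\chi\le K(LR^2)^\chi$. ∎

## C Proofs for Sec. 4

We use the following interpolation result.

**Lemma 2** (Taylor et al., 2017, Corollary 1). Given finitely many triples $(\theta_i,G_i,F_i)$, there is an $L$-smooth convex $f$ with $\nabla f(\theta_i)=G_i$ and $f(\theta_i)=F_i$ if and only if, for all $i,j$,
$$F_i-\big[F_j+\langle G_j,\theta_i-\theta_j\rangle\big]\ge\frac1{2L}\|G_i-G_j\|^2.$$

We call $\theta\mapsto F_j+\langle G_j,\theta-\theta_j\rangle$ the *tangent* of triple $j$, and call the left-hand side above a *gap*.

**Proof of Theorem 2.** Define
$$\tau:=\frac{(1-q)(\kappa-\Phi(p,q))}{1+q/p}>0,\qquad\sigma:=\frac{\min\{\tau,1\}}2,\qquad\psi:=\frac1p-q+\tau\left(\frac1p-1\right).$$
Let $k$ be the smallest integer with $\sigma c\,p^{-k}\ge T$. Then $k\ge1$ and $p^{-k}<T/(\sigma cp)$. For $t\ge0$, set
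$$B_t:=p^{-t},\qquad\delta_t:=q^t,\qquad\eta_t:=B_{t+1}-B_t,\qquad\Delta_t:=\delta_t-\delta_{t+1},$$
and $\Psi_t:=\psi B_t\delta_t=(1+\tau)\eta_t\delta_t+B_t\Delta_t$.

**Step 1: The vectors.** We claim that there are $v_0,\dots,v_{k+1}\in\mathbb R^{k+2}$ with
$$\langle v_s,v_t\rangle=\Psi_t\,\mathbf 1\{s=t\}-B_{\min\{s,t\}}\,\delta_{\max\{s,t\}}.$$
Let $r:=\sqrt{pq}$. Dividing row and column $t$ of this matrix by $\sqrt{B_t\delta_t}$ gives $\psi I-(r^{|s-t|})_{s,t}$. The subtracted matrix has row sums, and hence eigenvalues, at most $(1+r)/(1-r)$. Realizability gives $p\le(1-r)^2$, so
$$\psi\ge\frac{1-r^2}p\ge\frac{1+r}{1-r}.$$
The matrix is therefore positive semi-definite, which proves the claim.

For $t\le k$, let $g_t:=(v_t-v_{t+1})/\eta_t$. Then
$$\langle g_t,v_s\rangle=\begin{cases}-B_s\Delta_t/\eta_t&s<t,\\(1+\tau)\delta_t&s=t,\\\delta_{t+1}-\Psi_{t+1}/\eta_t&s=t+1,\\\delta_s&s>t+1.\end{cases} \tag{7}$$
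In particular, by the choice of $\tau$,
$$\eta_t\|g_t\|^2=\delta_t\left[1-q+\tau+\frac{\psi q}{1-p}\right]=\delta_t\left[(1-q)(1+\Phi)+\tau\left(1+\frac qp\right)\right]=\frac{\Delta_t}c. \tag{8}$$

**Step 2: The triples.** Let $h:=\sqrt\kappa\,\|g_k\|$ and $\zeta_0:=\eta_0h/2$. We add one coordinate, write points as $(v,\zeta)$, and define $\ell_t(v):=\langle g_t,v\rangle-\tau\delta_t$. We prescribe the following triples, each assigned a *level*.

| Level | Point | Gradient | Value | Tangent |
|---|---|---|---|---|
| $t<k$ | $(v_t,\zeta_0)$ | $(g_t,0)$ | $\delta_t$ | $\ell_t(v)$ |
| $k$, for $0\le j\le T$ | $(v_k-j\eta_0g_k,\,(-1)^j\zeta_0)$ | $(g_k,\,(-1)^jh)$ | $\delta_k-j\eta_0\lVert g_k\rVert^2$ | $\ell_k(v)+(-1)^jh\zeta-h\zeta_0$ |
| $\infty$ | $(0,0)$ | $(0,0)$ | $0$ | $0$ |

We have $T\eta_0\le\sigma c\,\eta_k$. Hence the $v$-components of the level-$k$ points lie on the segment $[v_k,v_{k+1}]$. By Eq. (8), their values are at least $(1-\sigma)\delta_k\ge\delta_k/2$.

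**Step 3: Interpolation.** We verify Lemma 2 with $L_\circ:=2/(\sigma c^2\eta_0)$. First take two triples with levels $t<s$. We show that both of their gaps are at least $\sigma\delta_t$.

- By Eq. (7), the level-$s$ tangent is non-positive at the level-$t$ point. The value at that point is at least $\delta_t/2\ge\sigma\delta_t$.
- If $s\le k$, then by Eq. (7) the level-$t$ tangent is at most $\delta_s-\tau\delta_t$ at the level-$s$ point. For $s=k$, this uses both endpoints of $[v_k,v_{k+1}]$. The value at that point is at least $(1-\sigma)\delta_s$, so the gap is at least $\tau\delta_t-\sigma\delta_s\ge\sigma\delta_t$.
- If $s=\infty$, the level-$t$ tangent is at most $-\tau\delta_t$ at the origin, where the value is $0$.

By Eq. (8) and $1+\kappa=1/c$, both gradients have squared norm at most $\delta_t/(c^2\eta_0)$. Their squared distance is therefore at most $4\delta_t/(c^2\eta_0)=2L_\circ\sigma\delta_t$, as required.

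Now take two triples of level $k$. If their indices $j$ have the same parity, the gaps are zero and the gradients are equal. Otherwise, the gaps equal $2h\zeta_0=\eta_0h^2$ and the squared distance between the gradients is $4h^2$. This suffices because $L_\circ\ge2/\eta_0$.

Lemma 2 now provides an $L_\circ$-smooth convex $f$. Its gradient and value vanish at the origin, so the origin is a minimizer and $f^*=0$.

**Step 4: The trajectory.** Start at $\theta_0=(v_0,\zeta_0)$. Then $\|\theta_0\|^2\le R_\circ^2:=\psi+\kappa\eta_0/c$.

For $t<k$, the step-size $\eta_t$ maps $(v_t,\zeta_0)$ to $(v_{t+1},\zeta_0)$. By Eq. (8), it satisfies Eq. (1) with equality. At level $k$, the step-size $\eta_0$ maps point $j$ to point $j+1$. The decrease is $\eta_0\|g_k\|^2=c\eta_0(\|g_k\|^2+h^2)$, so equality holds again.

By Lemma 1, exact backtracking returns these steps whenever $\eta_{\max}\ge\eta_k$, and $\eta_k=\eta_0p^{-k}=O(T)$. Thus
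$$f(\theta_T)\ge\frac{q^k}2\ge\frac12\left(\frac{\sigma cp}T\right)^{\ln q/\ln p}.$$

**Step 5: Rescaling.** Replace $f(\theta)$ by $\frac{LR^2}{L_\circ R_\circ^2}f(R_\circ\theta/R)$. This function is $L$-smooth. The iterates are multiplied by $R/R_\circ$ and the step-sizes by $L_\circ/L$. Since $L_\circ$ and $R_\circ$ depend only on $(c,p,q)$, this proves the theorem for $\beta=1$.

If $p$ is a power of $\beta$, the ratio of any two step-sizes is also a power of $\beta$. Multiplying $f$ by a further factor in $(\beta,1]$ places all of them on the grid $\eta_{\max}\beta^{\mathbb Z}$. By Lemma 1, backtracking then returns exactly these steps. Since $\beta\ge p$, this changes the constants by a factor of at most $1/p$. ∎

For the remark on the Wolfe condition, Eq. (7) gives $\eta_t\langle g_{t+1},g_t\rangle=\langle g_{t+1},v_t-v_{t+1}\rangle<0$ for $t<k$. At level $k$, consecutive gradients have inner product $(1-\kappa)\|g_k\|^2<0$.

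## D Proofs for Sec. 5

**Proof of Theorem 3.** Let $k:=\lfloor\ln\epsilon/\ln q\rfloor$ and $M:=k^2$. Define
$$\nu:=\frac q\rho,\qquad\alpha:=\frac\rho{1+\rho^2}<\frac12,\qquad b:=\frac{16}{c\sqrt{1-2c}}.$$
Note that $c+\nu\alpha=\alpha/\rho$ and $\alpha(\rho+1/\rho)=1$.

Implicit constants depend only on $c$ and $\rho$. We write $\varepsilon_k$ for any scalar or vector of size $e^{-\Omega(k^2)}$, uniformly over the iterations considered. Such a quantity keeps this form when multiplied by $e^{O(k)}$.

**Step 1: The data.** Choose unit vectors $a_0,\dots,a_k,\mathbf e\in\mathbb R^{k+2}$ with $\langle a_t,a_{t+1}\rangle=-\alpha$ and all other pairs orthogonal. They exist because their Gram matrix is at least $(1-2\alpha)I$. Set
$$z_t:=a_t\ \ (t<k),\qquad z_k:=a_k-b\mathbf e,\qquad z_{k+1}:=b\mathbf e.$$
With margins $m_t:=\langle z_t,\theta\rangle$ and $\ell(m):=\ln(1+e^{-m})$, define
$$f(\theta):=\sum_{t=0}^k\nu^t\ell(m_t)+2\nu^k\ell(m_{k+1}).$$
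Since $\nu<1$ is rational, dividing $f$ by its total weight gives the average logistic loss of $e^{O(k)}$ points, counted with repetition. The total weight is $\Theta(1)$. Dividing the features by $\sqrt{1+b^2}$, and multiplying $\theta$ by the same constant, makes the feature norms at most $1$. Neither rescaling changes the margins produced by exact backtracking, so we analyze $f$ directly.

By the bound on the Gram matrix, every margin vector $m\in\mathbb R^{k+2}$ is attained by some $\theta$ with $\|\theta\|=O(\|m\|)$. Taking $m$ to be the all-ones vector gives $\gamma=\Omega(k^{-1/2})$.

**Step 2: A reference trajectory.** Define
$$s_*:=\frac{1-\nu}{\alpha(1-1/\rho)},\qquad s_t:=(\rho^t+s_*)M\ \ (t\ge-1),\qquad\mu_t:=\alpha s_{t-1}-M\ \ (t\ge0).$$
Since $\nu<1/\rho$, we have $\alpha s_*>1$. Direct substitution gives
$$\mu_t\ge\alpha\rho^{t-1}M,\qquad\mu_t-\nu\mu_{t+1}=cs_t,\qquad s_t-\alpha s_{t-1}-\alpha s_{t+1}=(1-2\alpha)s_*M>0. \tag{9}$$
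Let $\theta_0$ have $m_0=-\mu_0$ and all other margins equal to $M$. Then $\|\theta_0\|=O(k^{5/2})$. Define $\bar\theta_0:=\theta_0$ and $\bar\theta_{t+1}:=\bar\theta_t+s_tz_t$ for $t<k$.

Step $t$ adds $s_t$ to $m_t$ and subtracts $\alpha s_t$ from its neighbors. By Eq. (9), at $\bar\theta_t$ we have $m_t=-\mu_t$, and every other margin is at least $M$. At $\bar\theta_k$, we also have $m_{k-1}\ge M+\alpha s_k$.

For $m\ne0$, both $\ell(m)-\max\{-m,0\}$ and its derivative are at most $e^{-|m|}$ in absolute value. Hence, within distance $2$ of $\bar\theta_t$,
$$f(\theta)=-\nu^t\langle z_t,\theta\rangle+\varepsilon_k,\qquad\nabla f(\theta)=-\nu^tz_t+\varepsilon_k. \tag{10}$$

**Step 3: `GD-LS` follows the reference trajectory.** Let $\xi_t:=\|\theta_t-\bar\theta_t\|$, so that $\xi_0=0$. Suppose that $t<k$ and that $\xi_t$ is below a small constant. Let $d_t:=-\nabla f(\theta_t)/\nu^t=z_t+\varepsilon_k$. With $s=\eta\nu^t$, equality in Eq. (1) corresponds to a zero of
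$$\varphi(s):=\nu^{-t}\big[f(\theta_t+sd_t)-f(\theta_t)\big]+cs\|d_t\|^2. \tag{11}$$
For $|s-s_t|\le1/2$, the trial point is within distance $2$ of $\bar\theta_{t+1}$. Eqs. (9) and (10) give
$$\varphi(s)=(c+\nu\alpha)(s-s_t)+\langle z_t-\nu z_{t+1},\theta_t-\bar\theta_t\rangle+\varepsilon_k.$$
Thus $\varphi$ has a zero within $O(\xi_t)+\varepsilon_k$ of $s_t$. By Lemma 1, this is the step that `GD-LS` takes. It follows that $\xi_{t+1}\le C\xi_t+\varepsilon_k$ for a constant $C\ge1$. By induction, $\xi_t\le kC^ke^{-\Omega(k^2)}$ for all $t\le k$, which also justifies the assumption that $\xi_t$ is small. In particular, $\theta_k=\bar\theta_k+\varepsilon_k$.

**Step 4: The subsequent steps are short.** Write $r:=m_{k+1}$. Let $\mathcal R$ be the set of points with $|r|\le2M$ that lie within distance $1$ of
$$\{\bar\theta_k+\sigma a_k+\lambda\mathbf e:\ 0\le\sigma\le\mu_k/4,\ \lambda\in\mathbb R\}.$$
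On $\mathcal R$, we have $m_t\ge M-1$ for all $t<k$. For $t=k-1$, this uses $\mu_k<s_k$. Also, for large $k$,
$$m_k=\langle a_k,\theta\rangle-r\le-\tfrac34\mu_k+3M+1\le-\mu_k/2. \tag{12}$$
Hence, on $\mathcal R$, the value and gradient of $f/\nu^k$ agree up to $\varepsilon_k$ with those of
$$-\langle a_k,\theta\rangle+V(r),\qquad V(r):=r+2\ell(r)=2\ln\left(2\cosh\frac r2\right).$$

Let $r_0:=2\sqrt{1-2c}/b$ and $N:=\lfloor\mu_k/(4M)\rfloor$. We prove by induction that each of the next $N$ steps has $s:=\eta\nu^k\le M$ and preserves $r_0\le|r|\le2M$. A step with $s\le M$ from a point of $\mathcal R$ adds $sa_k+\varepsilon_k$ and a multiple of $\mathbf e$. Since $NM\le\mu_k/4=e^{O(k)}$, these iterates and the trial points below stay in $\mathcal R$.

As $V$ is even, we may assume $r\in[r_0,2M]$. Let $v:=V'(r)=\tanh(r/2)$. Then $r_0/4\le v\le r/2$, and so $b^2v\ge8/c$. For $r'\in[r_0,2M]$, the trial step that moves this margin to $-r'$ is
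$$s=\frac{r+r'}{b^2v}+\varepsilon_k\le M.$$
At this step, the function in Eq. (11), with $\nu^k$ in place of $\nu^t$, equals $\bar\varphi(r')+\varepsilon_k$, where
$$\bar\varphi(r'):=V(r')-V(r)+(r+r')\left(cv-\frac{1-c}{b^2v}\right).$$

*The endpoint $r'=r_0$.* Since $V'$ is concave on $[0,\infty)$ and $V'(0)=0$, we have $V(r)-V(r_0)\ge v(r^2-r_0^2)/(2r)$. Using $v\le r/2$ and the AM–GM inequality,
$$\frac{\bar\varphi(r_0)}{r+r_0}\le\frac{vr_0}{2r}-\left(\frac12-c\right)v-\frac{1-c}{b^2v}\le\frac{r_0}4-\frac{\sqrt{1-2c}}b=-\frac{r_0}4.$$

*The endpoint $r'=2M$.* We have $\bar\varphi(2M)\ge V(2M)-V(r)+c(r+2M)(v-1/8)$. If $r\ge1$, then $v\ge1/4$, so this is at least $cM/4$. If $r<1$, then $V(r)<2$ and $V(2M)\ge2M$, so it is at least $M$ for large $k$.

Both endpoint values are bounded away from zero independently of $k$. Hence $\varphi$ has a zero between the corresponding trial steps. By Lemma 1, `GD-LS` takes this step, which completes the induction.

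**Step 5: Conclusion.** By Eqs. (9) and (12),
$$f(\theta_{k+N})\ge\frac{\nu^k\mu_k}2\ge\frac{\alpha M}{2\rho}\,q^k.$$
Since $q^k\ge\epsilon$ and $M\to\infty$, the average loss still exceeds $\epsilon$ at iteration $k+N$. By monotonicity, it exceeds $\epsilon$ at all earlier iterations. Moreover,
$$N=\Omega(\rho^k)=\Omega\big(\epsilon^{-\ln\rho/\ln(1/q)}\big).$$
All step-sizes used are $e^{O(k)}=\mathrm{poly}(1/\epsilon)$, so any $\eta_{\max}$ above this bound produces the same iterates. ∎
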